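\documentclass[a4paper,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title[ISS without strict dissipativity]{Input-to-state stability of collocated
systems with monotone feedback without strict dissipativity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study input-to-state stability (ISS) of collocated systems, given by a
contraction semigroup and a bounded input operator, under monotone feedback that
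is Lipschitz on bounded sets. Jacob, Schwenninger and Vorberg proved ISS for
strictly dissipative generators and asked whether exponential stability suffices.
In general it does not. We characterize the feedback functions for which it does,
with estimates that are uniform in the linear system. For odd functions, and for
finitely many inputs, the characterization holds without uniformity. On complex
spaces we also give a condition on the linear system that is necessary and
sufficient for ISS under all such feedbacks of linear growth. The growth
restriction can be dropped for input operators of finite rank, but not in general.
\end{abstract}
\maketitle

\section{Introduction}

This note is concerned with the closed-loop system
\begin{equation}\label{sys}\tag{$\Sigma$}
\begin{cases}
\dot x(t)=Ax(t)-B\sigma\big(B^*x(t)+d(t)\big),\\
x(0)=x_0,
\end{cases}
\end{equation}
in which the collocated output $B^*x$ is corrupted by a disturbance $d$ and fed
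back through a nonlinearity $\sigma$. Throughout, $A$ generates a strongly
continuous contraction semigroup $T$ on a Hilbert space $X$, and $B$ is a bounded
operator from a Hilbert space $U$ to $X$. The function $\sigma:U\to U$ is
\emph{admissible}: it is monotone, Lipschitz on bounded sets and vanishes at $0$.
Saturations are the motivating example. We ask when \eqref{sys} is input-to-state
stable (ISS) with respect to bounded disturbances.

In finite dimensions, external stability of saturated and of passive feedback
loops was studied in \cite{LCS,AT}, and more recently in \cite{Gu}. In infinite
dimensions, Marx, Chitour and Prieur \cite{MCP} obtained ISS when $A-BB^*$ is
exponentially stable and $\sigma$ saturates in the norm of $U$. Jacob,
Schwenninger and Vorberg \cite{JSV} showed that this fails for pointwise
saturation. Their main positive result, which is our starting point, gives ISS for
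every admissible $\sigma$ and continuous $d$ provided that
\begin{equation}\label{strict}
\|T(t)\|\le \e^{-\alpha t}\qquad\text{for some $\alpha>0$ and all }t\ge0.
\end{equation}
They ask in \cite[Sec.~3]{JSV} whether \eqref{strict} can be weakened, in
particular to exponential stability of the contraction semigroup. Unbounded input
operators, which we do not treat, are allowed in the ISS results under sector
conditions in \cite{GLO}, in the results on well-posedness and asymptotic
stability in \cite{HP}, and in the semi-uniform ISS estimates for regular initial
values in \cite{Ma}. To our knowledge the question of \cite{JSV} has remained open.

An obstruction is already visible for the damped oscillator. Let $X=U=\R^2$, $B=I$,
\begin{equation}\label{osc}
A=A_0=\begin{pmatrix}0&-1\\1&-1\end{pmatrix},\qquad
\sigma=J_0=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\end{equation}
The matrix $A_0$ is dissipative and Hurwitz and $\sigma$ is admissible, but
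$A_0-J_0$ is singular. Thus a monotone feedback that acts without dissipating
energy can keep the state away from the damping. This leads to two problems, one
on $\sigma$ and one on $(A,B)$.

The first is to find the functions $\sigma$ for which exponential stability does
suffice. If the ISS estimate is to depend on $(A,B)$ only through the decay
constants of $T$ and a bound for $\|B\|$, these are exactly the \emph{resistive}
functions of Definition~\ref{def:res}. If $\sigma$ is odd or $\dim U<\infty$, the
answer is the same without this uniformity (Theorem~\ref{thm:sigma}). All
admissible gradients, and hence the usual saturations, are resistive. Sufficiency
follows from a characterization of ISS for resistive $\sigma$ and arbitrary
contraction semigroups (Theorem~\ref{thm:equiv}).

The second is to find the condition that should replace \eqref{strict} when
$\sigma$ is arbitrary. On complex spaces, exponential stability together with an
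inequality for the transfer function is necessary and sufficient for ISS under all
admissible $\sigma$ of linear growth, and under all admissible $\sigma$ if $B$ has
finite rank (Theorem~\ref{thm:linear}). A stronger form of the inequality, still
weaker than \eqref{strict}, suffices without either restriction.
Proposition~\ref{prop:sharp} shows that the equivalence fails if both restrictions
are dropped.

\section{ISS for systems with monotone feedback}

The scalar field $\mathbb K$ is $\R$ or $\C$, and inner products are linear in the
first argument. Monotonicity means that
$\Re\langle\sigma(u)-\sigma(v),u-v\rangle\ge0$ for all $u,v\in U$. For an
admissible $\sigma$, let $k_r>0$ be a Lipschitz constant on the closed ball of
radius $r$, and put
\[
m(r)=\sup_{\|u\|\le r}\|\sigma(u)\|,\qquad P(u)=\Re\langle\sigma(u),u\rangle\ge0 .
\]

\begin{definition}\label{def:res}
An admissible function $\sigma$ is called \emph{resistive} if
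\begin{enumerate}
\item[(R1)] $\sigma(u_n)\to0$ for every bounded sequence $(u_n)$ with $P(u_n)\to0$, and
\item[(R2)] $\|\sigma(u)\|/(\|u\|+P(u))\to0$ as $\|u\|\to\infty$.
\end{enumerate}
\end{definition}

Condition (R1) is a uniform version, at the origin, of the strengthened
monotonicity assumed in \cite[Thm.~1.2]{HP}. Bounds for $\|\sigma(u)\|$ in terms of
$P(u)$ for large $u$ appear in \cite{AT,Gu}. Since $\sigma$ is bounded on bounded
sets, (R1) and (R2) imply, respectively, that for all $\eps,r>0$
\begin{align}
\|\sigma(u)\|&\le\eps+C_{\eps,r}P(u), &&\|u\|\le r,\label{R1}\\
\|\sigma(u)\|&\le\eps\big(\|u\|+P(u)\big)+C_\eps, &&u\in U.\label{R2}
\end{align}

\begin{example}\label{ex:res}
i) Let an admissible $\sigma$ be the gradient of a convex function $\phi$ with
respect to $\Re\langle\cdot,\cdot\rangle$. Then $0$ minimizes $\phi$, so
\[
\Re\langle\sigma(u),v-u\rangle\le\phi(v)-\phi(u)\le\phi(v)-\phi(0)\le P(v).
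\]
The supremum over $\|v\|\le R$ gives $\|\sigma(u)\|\le P(u)/R+m(R)$. Small $R$
yields (R1) and large $R$ yields (R2). In particular the pointwise saturation
$\mathfrak{sat}(u)=u/\max\{1,|u|\}$ on $L^2(0,1)$ is resistive.

ii) A \emph{saturation function} in the sense of \cite{JSV} is an admissible
$\sigma$ with
\[
\|\sigma(u)-u\|_{S'}\le P(u),\qquad
\Re\langle u,\sigma(u+v)-\sigma(u)\rangle\le C_0\|v\|\qquad(u,v\in U),
\]
where the Banach space $S$ is continuously and densely embedded in $U\subset S'$.
For $\|w\|\le2R$ with $\sigma(w)\ne0$, insert $u=R\sigma(w)/\|\sigma(w)\|$ and
$v=w-u$ into the second inequality. This gives $m(2R)\le m(R)+3C_0$. So $m$ grows
at most logarithmically, and every saturation function satisfies (R2). If in
addition $\sigma$ maps bounded subsets of $U$ to bounded subsets of $S$, for
instance if $S=U$, then $\sigma$ is resistive, because
\[
\|\sigma(u)\|^2=\Re\langle\sigma(u),\sigma(u)-u\rangle+P(u)
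\le(\|\sigma(u)\|_S+1)P(u).
\]
\end{example}

Solutions are understood in the mild sense, with $d\in L^\infty(0,\infty;U)$. By
the usual fixed point argument they exist locally, are unique, and continue as long
as they stay bounded, cf.\ \cite[Sec.~6.1]{Pa}. If $F$ is locally integrable, a
mild solution of $\dot x=Ax+F$ satisfies
\begin{equation}\label{energy}
\|x(t)\|^2\le\|x(s)\|^2+2\int_s^t\Re\langle F,x\rangle,\qquad s\le t,
\end{equation}
as one sees by approximation with classical solutions. Hence
$\Re\langle F,x\rangle\le a\|x\|$ with an integrable $a\ge0$ implies
$\|x(t)\|\le\|x(s)\|+\int_s^ta$.

Let $\|B\|\le b$ and $\|d\|_\infty\le r$. Let $x$ solve \eqref{sys}, and let $z$ be
an undisturbed solution with $\|z(0)\|\le N$. By monotonicity,
\[
\Re\langle\sigma(B^*x+d),B^*(x-v)\rangle\ge\Re\langle\sigma(B^*v+d),B^*(x-v)\rangle,
\qquad v\in X.
\]
Taking first $v=0$ and then $v=z(t)$, we obtain
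\begin{align}
\|x(t)\|&\le\|x(s)\|+b\,m(r)(t-s),&&s\le t,\label{growth}\\
\|x(t)-z(t)\|&\le\|x_0-z(0)\|+b\,k_{bN+1}\,r\,t,&&\text{if }r\le1.\label{compare}
\end{align}
In particular all solutions are global, and the norm of an undisturbed solution is
nonincreasing. We use the standard comparison classes $\mathcal K_\infty$ and
$\mathcal{KL}$.

\begin{definition}
System \eqref{sys} is \emph{ISS} if there are $\beta\in\mathcal{KL}$ and
$\rho\in\mathcal K_\infty$ such that all solutions satisfy
\[
\|x(t)\|\le\beta(\|x_0\|,t)+\rho(\|d\|_{L^\infty(0,t;U)}),\qquad t\ge0 .
\]
It is \emph{uniformly globally asymptotically stable (UGAS)} if this holds for
$d=0$. By a \emph{family} we mean a collection of systems \eqref{sys} with the same
$U$ and $\sigma$ and a common bound $\|B\|\le b$; the state spaces may differ. A
family is \emph{equi-ISS} or \emph{equi-UGAS} if the same comparison functions work
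for all its members.
\end{definition}

The result that we extend reads as follows.

\begin{proposition}[{\cite[Thm.~2]{JSV}}]\label{prop:JSV}
Under \eqref{strict}, System \eqref{sys} is ISS with respect to continuous
disturbances for every admissible $\sigma$.
\end{proposition}

The proof in \cite{JSV} uses $\|x\|^2$ as an ISS Lyapunov function. For $\sigma=0$
that choice forces \eqref{strict}. We therefore work with the decrease of the norm
over a time interval. The next lemma is in the spirit of the characterizations of
ISS in \cite{MW}. Its proof uses a familiar device for nonexpansive maps, the
comparison with a trajectory starting on the segment from $0$ to $x_0$.

\begin{lemma}\label{lem:crit}
Consider a family of systems. All constants below are common to its members.
\begin{enumerate}
\item[i)] The family is equi-UGAS if and only if for every $N>0$ there are
$\tau,\eta>0$ such that $\|z(\tau)\|\le N-\eta$ for all undisturbed solutions with
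$\|z(0)\|=N$.
\item[ii)] An equi-UGAS family is equi-ISS if for every $r>0$ there are
$N,\tau,\eta>0$ with
\begin{equation}\label{decr}
\|x(\tau)\|\le\|x_0\|-\eta\qquad\text{whenever }\|x_0\|\ge N,\ \|d\|_\infty\le r .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $\beta_0(s,t)\in[0,s]$ is nondecreasing in $s$, nonincreasing in $t$,
and tends to $0$ as $t\to\infty$. Then it has the $\mathcal{KL}$ majorant
\begin{equation}\label{major}
\beta(s,t)=s\e^{-t}+\int_1^2\!\!\int_0^1\beta_0\big(\lambda s,(t-\mu)^+\big)\dd\mu\dd\lambda .
\end{equation}

i) The condition is clearly necessary. Assume that it holds, let $\|x_0\|\ge N$ and
$\|d\|_\infty\le r\le1$, and take $z(0)=Nx_0/\|x_0\|$ in \eqref{compare}. Then
\begin{equation}\label{small}
\|x(\tau)\|\le\|x_0\|-\eta+b\,k_{bN+1}\,r\tau .
\end{equation}
For $d=0$ it follows that every solution satisfies
$\|x(t)\|\le\max\{N,\|x_0\|-\eta\lfloor t/\tau\rfloor\}$. As $N$ is arbitrary,
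\eqref{major} applies to the supremum of $\|x(t)\|$ over all undisturbed solutions
with $\|x_0\|\le s$.

ii) Call a pair $(r,N)$ of positive numbers good if \eqref{decr} holds for some
$\tau,\eta>0$ with $b\,m(r)\tau\le N$. A good pair stays good if $r$ is decreased or
$N$ is increased. By assumption every $r$ occurs in a good pair, and by
\eqref{small} so does every $N$. Hence there is $\gamma\in\mathcal K_\infty$ such
that $(r,\gamma(r))$ is good for all $r>0$. For a good pair, induction and
\eqref{growth} give $\|x(j\tau)\|\le\max\{\|x_0\|-j\eta,2N\}$. Therefore
\begin{equation}\label{iter}
\|x(t)\|\le\big(\|x_0\|-\eta_r\lfloor t/\tau_r\rfloor\big)^++3\gamma(r),
\qquad\|d\|_\infty\le r .
\end{equation}
Put $\rho(r)=3\gamma(2r)+r$. Let $\beta_0(s,t)$ be the supremum of
$(\|x(t')\|-\rho(\|d\|_\infty))^+$ over all $t'\ge t$ and all solutions with
$\|x_0\|\le s$. By \eqref{iter}, $\beta_0(s,t)\le s$, and disturbances with
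$\|d\|_\infty\ge s$ contribute $0$. Fix $r_0>0$. For the remaining disturbances use
\eqref{iter} with the least $r\in\{r_0,2r_0,4r_0,\dots\}$ such that
$r\ge\|d\|_\infty$. Only finitely many $r$ occur, and
$3\gamma(r)\le3\gamma(r_0)+\rho(\|d\|_\infty)$. So $\beta_0(s,t)\le3\gamma(r_0)$ for
large $t$. Since $r_0$ is arbitrary, \eqref{major} and causality finish the proof.
\end{proof}

Our first theorem needs no decay of $T$. The comparison of damped and undamped
trajectories in its second part goes back to Haraux \cite{Ha} in the linear case.

\begin{theorem}\label{thm:equiv}
Let $\sigma$ be admissible.
\begin{enumerate}
\item[i)] If $\sigma$ satisfies {\rm(R2)}, then \eqref{sys} is ISS if and only if it
is UGAS.
\item[ii)] If $\sigma$ is resistive, then \eqref{sys} is ISS if and only if for every
$N>0$ there are $\tau,\delta>0$ such that
\begin{equation}\label{obs}
\|x_0\|^2-\|T(\tau)x_0\|^2+\int_0^\tau P\big(B^*T(t)x_0\big)\dd t\ge\delta
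\qquad\text{whenever }\|x_0\|=N .
\end{equation}
\end{enumerate}
The same holds for families, with equi-ISS, equi-UGAS and common $\tau,\delta$.
\end{theorem}

\begin{proof}
We argue for families.

i) Assume equi-UGAS, choose $\tau>0$ with $\beta(4,\tau)\le1$ and fix $r>0$. We write
$c$ for constants depending only on $\sigma,b,\tau,r$. Suppose that
\[
\|d\|_\infty\le r,\qquad L:=\|x_0\|\ge4,\qquad\|x(\tau)\|>L-1 .
\]
By Lemma~\ref{lem:crit} ii) it suffices to show that $L\le c$. Put $w=B^*x+d$ and
$\Lambda=\int_0^\tau\|\sigma(w)\|$. By \eqref{energy},
$\int_0^\tau P(w)\le L+r\Lambda$, and by \eqref{growth}, $\|w\|\le bL+c$ on
$[0,\tau]$. Integrating \eqref{R2} with $\eps=(2r(1+b\tau))^{-1}$ gives
$r\Lambda\le\frac12L+\frac12r\Lambda+c$, that is,
\[
r\Lambda\le L+c .
\]
Let $z$ be the undisturbed solution with $z(0)=4x_0/L$, so that $\|z(\tau)\|\le1$.
By monotonicity,
\[
-\Re\langle\sigma(w)-\sigma(B^*z),B^*(x-z)\rangle
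\le\Re\langle\sigma(w)-\sigma(B^*z),d\rangle\le r\|\sigma(w)\|+r\,m(4b).
\]
Now \eqref{energy}, applied to $x-z$, yields
\[
(L-2)^2\le\|x(\tau)-z(\tau)\|^2\le(L-4)^2+2r\Lambda+c\le(L-4)^2+2L+c .
\]
Thus $4L-12\le2L+c$, as required.

ii) Fix $N$ and $\tau$. Take a sequence of members $(A_n,B_n)$ and undisturbed
solutions $z_n$ with $\|z_n(0)\|=N$, and put $v_n=T_n(\cdot)z_n(0)$. Let $O_n$ be the
left-hand side of \eqref{obs} for $z_n(0)$. By i) and Lemma~\ref{lem:crit} i) it
suffices to show that $\|z_n(\tau)\|\to N$ if and only if $O_n\to0$. We have
\[
\sup_{[0,\tau]}\|z_n-v_n\|\le
b\min\Big\{\int_0^\tau\|\sigma(B_n^*z_n)\|,\ \int_0^\tau\|\sigma(B_n^*v_n)\|\Big\}.
\]
The first bound follows from the variation of constants formula, and the second from
\eqref{energy} and monotonicity.

If $\|z_n(\tau)\|\to N$, then $\int_0^\tau P(B_n^*z_n)\to0$ by \eqref{energy}. So the
first integral tends to $0$ by \eqref{R1}. As $P$ is Lipschitz on bounded sets,
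$O_n\to0$. Conversely, if $O_n\to0$, then $\|v_n(\tau)\|\to N$ and the second
integral tends to $0$ by \eqref{R1}. Hence $\|z_n(\tau)\|\to N$.
\end{proof}

\begin{remark}
By Example~\ref{ex:res}, ISS and UGAS coincide for every saturation function. For
$\sigma=\mathfrak{sat}$ we have $P(u)\le\|u\|_{L^1}\le\eps+P(u)/\eps$ for
$0<\eps\le1$. In this case ISS therefore holds if and only if, for some
$\tau,\delta>0$,
\[
\|x_0\|-\|T(\tau)x_0\|+\int_0^\tau\|B^*T(t)x_0\|_{L^1(0,1)}\dd t\ge\delta\|x_0\|,
\qquad x_0\in X .
\]
This explains the counterexamples in \cite{JSV}, where $B=I$ and $T$ preserves both
the $L^1$ norm and the $L^2$ norm.
\end{remark}

To prove necessity when $\dim U=\infty$, we need to separate weakly null sequences.

\begin{lemma}\label{lem:orth}
Let $u_n,v_n\rightharpoonup0$ in $U$, with $\|v_n\|=1$ and
$\Re\langle u_n,v_n\rangle\to0$. After passing to a subsequence, there are
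$\tilde u_n,\tilde v_n$ with $\tilde u_n-u_n\to0$, $\tilde v_n-v_n\to0$,
$\|\tilde v_n\|=1$ and $\Re\langle\tilde u_n,\tilde v_n\rangle=0$, such that the
spaces $\operatorname{span}\{\tilde u_n,\tilde v_n\}$ are mutually orthogonal.
\end{lemma}

\begin{proof}
Suppose that $j-1$ pairs have been chosen, and let $V$ be their span. Project $u_n$
and $v_n$ onto $V^\perp$, normalize the second vector, and subtract a real multiple of
it from the first so that the real part of their inner product vanishes. Since
$\dim V<\infty$, the total change tends to $0$ as $n\to\infty$. Choose the next index
so large that it is less than $1/j$.
\end{proof}

We can now answer the question from \cite{JSV}.

\begin{theorem}\label{thm:sigma}
For an admissible $\sigma:U\to U$ consider the following assertions.
\begin{enumerate}
\item[(a)] $\sigma$ is resistive.
\item[(b)] For all $M,\mu,b>0$, the systems \eqref{sys} with
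$\|T(t)\|\le\min\{1,M\e^{-\mu t}\}$ for $t\ge0$ and $\|B\|\le b$ form an equi-ISS
family.
\item[(c)] System \eqref{sys} is ISS for every Hilbert space $X$, every exponentially
stable contraction semigroup on $X$ and every $B\in\mathcal L(U,X)$.
\end{enumerate}
Then {\rm(a)}$\Leftrightarrow${\rm(b)}$\Rightarrow${\rm(c)}. If $\dim U<\infty$ or
$\sigma$ is odd, all three are equivalent.
\end{theorem}

\begin{proof}
If $M\e^{-\mu\tau}\le\frac12$, then \eqref{obs} holds with $\delta=\frac34N^2$. So
(a) implies (b) by Theorem~\ref{thm:equiv}, and clearly (b) implies (c).

For the converses we use variants of the oscillator \eqref{osc}. Call $(e,f)\in U^2$
a \emph{test pair} if $\|f\|=1$ and $\Re\langle e,f\rangle=0$. For such a pair let
$X=\mathbb K^2$, $\zeta=(1,0)^\top$ and
\[
A_{e,f}=A_0+\langle f,e\rangle I,\qquad
B_{e,f}u=\big(\langle u,e\rangle,\langle u,f\rangle\big)^\top .
\]
Then $\|\exp(tA_{e,f})\|=\|\exp(tA_0)\|$, $\|B_{e,f}\|^2\le1+\|e\|^2$ and
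\begin{equation}\label{test}
B_{e,f}^*\zeta=e,\qquad A_{e,f}\zeta=B_{e,f}f=-A_{e,f}^*\zeta .
\end{equation}
Assume from now on that $\sigma$ is not resistive. Then there are $\delta>0$ and
$w_n\in U$ with $s_n:=\|\sigma(w_n)\|>0$ such that one of the following holds:
\begin{enumerate}
\item[(I)] $(w_n)$ is bounded, $s_n\ge\delta$ and $P(w_n)\to0$;
\item[(II)] $s_n\to\infty$ and $s_n\ge\delta(\|w_n\|+P(w_n))$.
\end{enumerate}
Put
\[
f_n=\frac{\sigma(w_n)}{s_n},\qquad d_n=\frac{P(w_n)}{s_n}f_n,\qquad
e_n=\frac{w_n-d_n}{s_n}.
\]
In both cases $(e_n,f_n)$ is a bounded sequence of test pairs, and $e_n-w_n/s_n\to0$.

\emph{Failure of {\rm(b)}.} By \eqref{test}, $s_n\zeta$ is an equilibrium of the
system belonging to $(e_n,f_n)$ under the constant disturbance $d_n$. So (b) would
give $s_n\le\rho(\|d_n\|)$ for a single $\rho\in\mathcal K_\infty$. This is
impossible, because $d_n\to0$ in case (I) and $\|d_n\|\le1/\delta$ in case (II).

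\emph{Failure of {\rm(c)} if $\dim U<\infty$ or $\sigma$ is odd.} For $e,f\in U$ put
\[
\ell_{e,f}(v)=\Re\langle v,f\rangle+\Re\langle\sigma(v),e\rangle,\qquad v\in U.
\]
Let $H=P/\delta$ in case (I) and $H\equiv1/\delta$ in case (II). Monotonicity gives
\[
\Re\langle v,\sigma(w_n)\rangle+\Re\langle\sigma(v),w_n\rangle\le P(v)+P(w_n).
\]
Dividing by $s_n$, we find $\ell_{e_n,f_n}\le H+o(1)$. Here and below, $o(1)$ is
uniform on bounded subsets of $U$. Along a subsequence, $e_n\rightharpoonup e$ and
$f_n\rightharpoonup f$, and then $\ell_{e,f}\le H$.

We claim that there are $\kappa>0$ and a bounded sequence of test pairs
$(\tilde e_n,\tilde f_n)$, which is either constant or has mutually orthogonal spans,
such that
\begin{equation}\label{ell}
\ell_{\tilde e_n,\tilde f_n}\le\kappa H+o(1).
\end{equation}
If $\dim U<\infty$, take the constant sequence $(e,f)$. If $\sigma$ is odd, then
$\ell_{e,f}$ is odd and $H$ is even, so $|\ell_{e,f}|\le H$. As $H(w_n)/s_n\to0$, it
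follows that
\[
2\Re\langle e,f\rangle=\lim_{n\to\infty}\ell_{e,f}(w_n)/s_n=0 .
\]
If $f\ne0$, take the constant sequence $(e,f)/\|f\|$. If $f=0$, then
$\ell_{e_n-e,f_n}\le2H+o(1)$, and Lemma~\ref{lem:orth} applies to $(e_n-e,f_n)$. This
proves the claim.

For a constant sequence, let $(A,B)$ be the associated system and $\zeta_n=\zeta$.
Otherwise let $X=\ell^2(\mathbb N;\mathbb K^2)$,
$A=\bigoplus_nA_{\tilde e_n,\tilde f_n}$ and $Bu=(B_{\tilde e_n,\tilde f_n}u)_n$, and
let $\zeta_n$ be the copy of $\zeta$ in the $n$th summand. Here $B$ is bounded by
Bessel's inequality. In both situations $A$ is bounded and generates an exponentially
stable contraction semigroup, and $B^*\zeta_n=\tilde e_n$,
$A^*\zeta_n=-B\tilde f_n$. Hence every solution satisfies
\begin{equation}\label{drift}
\frac{\mathrm d}{\mathrm dt}\Re\langle x,\zeta_n\rangle
=\Re\langle d,\tilde f_n\rangle-\ell_{\tilde e_n,\tilde f_n}(B^*x+d).
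\end{equation}
Suppose that this system is ISS. In case (I) take $d=0$ and $x_0=\lambda\zeta_n$ with
$\lambda=\delta/\kappa$. Then $\int_0^\infty P(B^*x)\le\lambda^2/2$ by \eqref{energy}.
Integrating \eqref{drift}, using \eqref{ell} and letting $n\to\infty$, we get
$\beta(\lambda,t)\ge\lambda-\kappa\lambda^2/(2\delta)=\lambda/2$ for all $t$. In case
(II) take $x_0=0$ and $d=r\tilde f_n$ with $r=1+\kappa/\delta$. By ISS, $B^*x+d$ stays
in a bounded set independent of $n$, and the same steps give $\rho(r)\ge t$ for all
$t$. Both conclusions are impossible.
\end{proof}

We turn to conditions on the linear system and take $\mathbb K=\C$. If $T$ is
exponentially stable, the transfer function $G(s)=B^*(s-A)^{-1}B$ is bounded on $i\R$,
and
\begin{equation}\label{pr}
\Re\langle G(i\omega)u,u\rangle=-\Re\langle Ax,x\rangle\ge0,
\qquad x=(i\omega-A)^{-1}Bu .
\end{equation}
The inequality that replaces \eqref{strict} is
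\begin{equation}\label{freq}
\|G(i\omega)u\|^2\le\eps\|u\|^2+C\,\Re\langle G(i\omega)u,u\rangle,
\qquad\omega\in\R,\ u\in U .
\end{equation}

\begin{theorem}\label{thm:linear}
Let $X$ and $U$ be complex. The following assertions are equivalent.
\begin{enumerate}
\item[(a)] System \eqref{sys} is ISS for every admissible $\sigma$ of linear growth,
that is, with $\|\sigma(u)\|\le K\|u\|$ for some $K>0$ and all $u\in U$.
\item[(b)] System \eqref{sys} is UGAS for every admissible $\sigma$.
\item[(c)] $A-BJB^*$ generates an exponentially stable semigroup for every
skew-adjoint $J\in\mathcal L(U)$.
\item[(d)] $T$ is exponentially stable, and for every $\eps>0$ there is $C>0$ such
that \eqref{freq} holds.
\end{enumerate}
If $B$ has finite rank, they are also equivalent to
\begin{enumerate}
\item[(e)] System \eqref{sys} is ISS for every admissible $\sigma$.
\end{enumerate}
For arbitrary bounded $B$, assertion {\rm(e)} holds if $T$ is exponentially stable and
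\eqref{freq} holds with $\eps=0$ and some $C>0$.
\end{theorem}

Testing stability against lossless feedback, as in (c), is an idea from converse
passivity theory \cite{CH,KS}. Step~2 below is a standard input-output argument of
circle criterion type, compare \cite{GLO}. It does not apply to superlinear $\sigma$,
for which we work in $L^1$ instead.

\begin{proof}
Choosing $\sigma=J$ shows that each of (a), (b) and (e) implies (c).

\emph{Step 1: {\rm(c)} implies {\rm(d)}.} The choice $J=0$ gives exponential stability.
Suppose that for some $\eps>0$ no $C$ satisfies \eqref{freq}. Then there are
$\omega_n\in\R$ and a bounded sequence $(f_n)$ such that, with $G_n=G(i\omega_n)$ and
$e_n=G_nf_n$,
\[
\|e_n\|=1,\qquad\Re\langle e_n,f_n\rangle\to0 .
\]
The operators $G_n+G_n^*$ are nonnegative and uniformly bounded, so
$(G_n+G_n^*)f_n\to0$. Along a subsequence, $f_n\rightharpoonup f$ and either
$\omega_n\to\omega\in\R$ or $|\omega_n|\to\infty$. Put $G_\infty=G(i\omega)$ or
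$G_\infty=0$, respectively. Then $G_n\to G_\infty$ and $G_n^*\to G_\infty^*$ strongly,
in the second case by the Riemann--Lebesgue lemma. Hence
$e_n\rightharpoonup e:=G_\infty f$ and $(G_\infty+G_\infty^*)f=0$. In particular
$\Re\langle e,f\rangle=0$.

If $e\ne0$, then $\omega_n\to\omega\in\R$, and we rescale $(e,f)$ so that $\|e\|=1$.
The operator
\[
J_{e,f}v=\langle v,f\rangle e-\langle v,e\rangle f-\langle e,f\rangle\langle v,e\rangle e
\]
is skew-adjoint, has norm at most $3\|f\|$, vanishes on $\{e,f\}^\perp$ and maps $e$ to
$-f$. So $(i\omega-A)^{-1}Bf$ is an eigenvector of $A-BJ_{e,f}B^*$ with eigenvalue
$i\omega$, contrary to (c).

If $e=0$, then $G_nf\to0$. Lemma~\ref{lem:orth}, applied to $(f_n-f,e_n)$, gives pairs
$(\tilde f_n,\tilde e_n)$, and $J=\sum_nJ_{\tilde e_n,\tilde f_n}$ is bounded and
skew-adjoint. The vectors $x_n=(i\omega_n-A)^{-1}B(f_n-f)$ satisfy
$B^*x_n-\tilde e_n\to0$. Therefore $\liminf\|x_n\|>0$, whereas
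\[
(i\omega_n-A+BJB^*)x_n=B(f_n-f-\tilde f_n)+BJ(B^*x_n-\tilde e_n)\to0 .
\]
This again contradicts (c).

\emph{Step 2: {\rm(d)} implies {\rm(a)} and {\rm(b)}.} Let $x$ be a solution with
$\|d\|_\infty\le r$, let $\tau>0$, and write $\|\cdot\|_p$ for the norm of
$L^p(0,\tau)$. Put $y=B^*x$ and $y_0=B^*T(\cdot)x_0$. Let $u=-\sigma(y+d)$ on
$[0,\tau]$ and $u=0$ elsewhere, and define
\[
x_u(t)=\int_{-\infty}^tT(t-s)Bu(s)\dd s,\qquad y_u=B^*x_u,\qquad
E=\int_0^\tau\Re\langle y_u,u\rangle .
\]
Then $y=y_0+y_u$ on $[0,\tau]$ and $\hat y_u(\omega)=G(i\omega)\hat u(\omega)$, so
$E\ge0$. Exponential stability and monotonicity give, for $p\in\{1,2,\infty\}$ and with
$c$ independent of $\tau$,
\begin{gather}
\|y_0\|_p\le c\|x_0\|,\qquad\|x\|_p\le c(\|x_0\|+\|u\|_p),\label{lin}\\
E\le m(r)\|y\|_1+\int_0^\tau\|u\|\,\|y_0\| .\label{supply}
\end{gather}
Suppose that $\|\sigma(v)\|\le K\|v\|$ for all $v$, and put $Z=\|x_0\|+r\sqrt\tau$. In
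the rest of this step, constants depend only on $A$, $B$ and $K$. We have
$\|u\|_2\le K(\|y\|_2+Z)$, and hence $E\le cZ(\|y\|_2+Z)$. Plancherel's theorem and
\eqref{freq} with $\eps=1/(8K^2)$ yield
\[
\|y\|_2^2\le2\|y_0\|_2^2+2\eps\|u\|_2^2+2CE\le\tfrac12\|y\|_2^2+cZ(\|y\|_2+Z).
\]
Thus $\|y\|_2\le cZ$, and $\|x\|_2\le c_1Z$ by \eqref{lin}. So
$\|x(t)\|\le c_1Z/\sqrt\tau$ for some $t\le\tau$. For $\tau=4c_1^2$, \eqref{growth} now
gives $\|x(\tau)\|\le\frac12\|x_0\|+cr$. By iteration,
\[
\|x(t)\|\le2^{1-t/\tau}\|x_0\|+cr,\qquad t\ge0,
\]
which proves (a). If $\sigma$ is merely admissible, $d=0$ and $\|x_0\|=N$, then
$\|u\|\le k_{bN}\|y\|$. The same argument with $K=k_{bN}$ gives $\|x(\tau)\|\le N/2$
for some $\tau=\tau(N)$, and (b) follows from Lemma~\ref{lem:crit} i).

\emph{Step 3: an $L^1$ estimate.} Assume (d), and assume that $B$ has finite rank or
that \eqref{freq} holds with $\eps=0$. We claim that for every $\eps>0$ there is
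$C_\eps$, independent of $\tau$ and $u$, with
\begin{equation}\label{L1}
\|y_u\|_1\le\eps\|u\|_1+\sqrt\tau\big(\eps\|x_u\|_{L^2(\R)}+C_\eps\sqrt E\big).
\end{equation}
In the second case this is clear, since $\|y_u\|_2^2\le CE$. Let $B$ have finite rank.
The impulse response $\Gamma(t)=B^*T(t)B$, extended by zero to $t<0$, is integrable with
values in a finite-dimensional space. So there is a Fej\'er kernel $\varphi$ with
$\|\Gamma-\varphi*\Gamma\|_{L^1(\R)}\le\eps$, and thus
$\|y_u-\varphi*y_u\|_1\le\eps\|u\|_1$. Moreover $|\hat\varphi|\le1$, and $\hat\varphi$
is supported in some interval $[-\Omega,\Omega]$. By injectivity and compactness,
$\|v\|\le c_\Omega\|(i\omega-A)^{-1}Bv\|$ for $v\in(\ker B)^\perp$ and
$|\omega|\le\Omega$. Hence (d) provides $C_\eps$ with
\[
\|G(i\omega)v\|^2\le\eps^2\|(i\omega-A)^{-1}Bv\|^2+C_\eps^2\,\Re\langle G(i\omega)v,v\rangle,
\qquad|\omega|\le\Omega .
\]
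This holds for all $v\in U$, because no term depends on the component of $v$ in
$\ker B$. By Plancherel's theorem and \eqref{pr},
$\|\varphi*y_u\|_{L^2(\R)}\le\eps\|x_u\|_{L^2(\R)}+C_\eps\sqrt E$, and \eqref{L1} follows.

\emph{Step 4: proof of {\rm(e)} under the assumptions of Step 3.} Fix an admissible
$\sigma$ and $r>0$. Constants $c$ now depend only on $A,B,\sigma,r$, and constants $c_R$
also on $R$. By (b) and Lemma~\ref{lem:crit} ii), it suffices to find $\tau\ge1$ for
which no solution satisfies
\[
\|d\|_\infty\le r,\qquad L:=\|x_0\|\ge\max\{\tau,\,2+2b\,m(r)\tau\},\qquad
\|x(\tau)\|>L-1 .
\]
For such a solution, \eqref{growth} gives $L/2\le\|x\|\le2L$ on $[0,\tau]$. Hence
$\|x_u\|\le3L$ on $[0,\tau]$. As $x_u$ decays exponentially afterwards,
$\|x_u\|_{L^2(\R)}\le c\sqrt\tau L$. The function
$q=\Re\langle\sigma(y+d)-\sigma(d),y\rangle$ is nonnegative, and \eqref{energy} gives
\[
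\|q\|_1\le L+m(r)\|y\|_1\le c\tau L .
\]
We now borrow the usual argument for the local boundedness of monotone operators. For
$\|v\|\le R$, monotonicity at the points $y+d$ and $v+d$ shows that
\[
\Re\langle\sigma(y+d),v\rangle\le q+m(r)\|y\|+m(R+r)(\|y\|+R).
\]
Taking the supremum over $v$, we obtain for every $R>0$
\begin{equation}\label{split}
\|u\|\le q/R+c_R(1+\|y\|)\qquad\text{a.e.\ on }[0,\tau].
\end{equation}
With $R=1$ and $\tau\le L$ this gives $\|u\|_1\le c(L+\|y\|_1)\le c\tau L$. By \eqref{lin},
\[
\tau L/2\le\|x\|_1\le c(L+\|y\|_1)\le c(L+\|y_u\|_1).
\]
For general $R$, \eqref{supply} and \eqref{split} give
\[
E\le c\tau L+\frac{\|q\|_1\|y_0\|_\infty}{R}+c_RL\|y_0\|_1
\le\tau L^2\Big(\frac cR+\frac{c_R}\tau\Big).
\]
Inserting these bounds into \eqref{L1} and dividing by $\tau L$, we arrive at
\[
1\le c\Big(\frac1\tau+\eps+C_\eps\Big(\frac1R+\frac{c_R}\tau\Big)^{1/2}\Big).
\]
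This is false if we choose first $\eps$ small, then $R$ large, and finally $\tau$ large.
\end{proof}

\begin{remark}
i) Under \eqref{strict}, the identity \eqref{pr} gives \eqref{freq} with $\eps=0$ and
$C=b^2/\alpha$. So Theorem~\ref{thm:linear} contains Proposition~\ref{prop:JSV} and
extends it to $d\in L^\infty$. Steps 2--4 also apply to real spaces if \eqref{freq} is
imposed on the complexification.

ii) If $T$ is exponentially stable and $B$ is compact, then (d) is equivalent to
\[
\Re\langle G(i\omega)u,u\rangle=0\ \Longrightarrow\ G(i\omega)u=0
\qquad(\omega\in\R,\ u\in U).
\]
Necessity follows by letting $\eps\to0$. For sufficiency, note that the sequence $(e_n)$
in Step~1 is relatively compact, so that $e\ne0$.

iii) The nilpotent shift on $L^2(0,1)$, generated by $Ax=-x'$ with $x(0)=0$, violates
\eqref{strict}. By Theorem~\ref{thm:sigma} it gives an ISS system for every bounded $B$
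and every resistive $\sigma$. For $U=\C$ and $Bu=u\phi$, \eqref{pr} reads
$\Re G(i\omega)=\frac12|\int_0^1\e^{i\omega\xi}\phi(\xi)\dd\xi|^2$. Thus
$\phi(\xi)=\e^\xi$ gives ISS for every admissible $\sigma$. The choice $\phi=1$ does not,
because then $G(2\pi i)=1/(2\pi i)$.
\end{remark}

Finally we show that (d) does not imply (e) in general. The same example shows that (R2)
cannot be omitted from Theorem~\ref{thm:equiv} i).

\begin{proposition}\label{prop:sharp}
Let $X=U=L^2(\R;\C^2)$ and $B=I$. There are a generator $A$ of a contraction semigroup
satisfying assertion {\rm(d)} of Theorem~\ref{thm:linear} and an odd admissible $\sigma$
such that \eqref{sys} is UGAS but not ISS.
\end{proposition}

\begin{proof}
\emph{The generator.} Enumerate the rationals in $(0,1)$ as $(q_k)_{k\ge1}$. Let $g$ be
the $1$-periodic function which on $(0,1)$ equals the integer part of
$\sum_k2^{-k}|\xi-q_k|^{-1/2}$. Then $g\ge1$ and $g\in L^{3/2}(0,1)$, but $g$ is not
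square integrable on any interval. Put
\[
\theta(\xi)=\int_0^\xi g,\qquad v=(\cos\theta,\sin\theta)^\top,\qquad Q=I-vv^\top .
\]
The operator $Ax=x'-Qx$ with $D(A)=H^1(\R;\C^2)$ generates a contraction semigroup.

If $x\in H^1(0,1;\C^2)$ and $Qx=0$, then $x=0$. Indeed, otherwise $vv^\top=xx^*/|x|^2$
would be of class $H^1$ on some interval, although its derivative has Frobenius norm
$\sqrt2\,g$. Since $H^1(0,1)$ embeds compactly into $L^2(0,1)$, for every $\eps>0$ there
is therefore $C$ with
\[
\|x\|^2\le\eps\|x'\|^2+C\|Qx\|^2
\]
in the norm of $L^2(0,1)$. On each interval $(k,k+1)$ the field $v$ differs from that on
$(0,1)$ by a constant rotation. So the inequality holds there with the same constants, and
by summation on $\R$. Apply it to $\e^{-i\omega\xi}x(\xi)$ with $x\in D(A)$, and put
$u=(i\omega-A)x$. As $\|Qx\|^2=\Re\langle x,u\rangle$, we get
\[
\|x\|^2\le2\eps\|u\|^2+(C+2\eps)\Re\langle x,u\rangle .
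\]
In particular $i\omega-A$ is bounded below, uniformly in $\omega$. Any spectral point of
$A$ on $i\R$ would be an approximate eigenvalue, so the resolvent exists and is bounded on
$i\R$. By the Gearhart--Pr\"uss theorem $T$ is exponentially stable, and the last
inequality gives (d). Hence \eqref{sys} is UGAS for every admissible $\sigma$.

\emph{The feedback.} Let the matrix $J_0$ from \eqref{osc} act pointwise on $U$. Put
$\chi(s)=\min\{(s-2)^+,1\}$, $\psi(s)=6\min\{(s-1)^+,2\}$ and
\[
\sigma_0(w)=\chi(\|w\|)J_0w+\psi(\|w\|)\frac w{\|w\|},\qquad\sigma_0(0)=0 .
\]
This function is odd and Lipschitz, vanishes on the unit ball and satisfies
$\|\sigma_0(w)-J_0w\|\le15$. For $s=\|w\|\notin\{0,1,2,3\}$ its real derivative obeys
\[
\Re\langle\sigma_0'(w)u,u\rangle\ge
\big(\min\{\psi'(s),\psi(s)/s\}-s\chi'(s)\big)\|u\|^2\ge0 .
\]
Integration along segments shows that $\sigma_0$ is monotone. Let $\Pi_j$ denote
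multiplication by the indicator function of $\{g=j\}$, and define
\[
\sigma(w)=\sum_{j\ge1}j^{3/2}\sigma_0\big(j^{-1/2}\Pi_jw\big).
\]
The $j$th term lies in the range of $\Pi_j$ and vanishes if $\|w\|^2\le j$. Hence $\sigma$
is odd and admissible. With $g_n=g\mathbf 1_{\{g\le n\}}$ we have
\begin{equation}\label{approx}
|\langle\sigma(w)-g_nJ_0w,\zeta\rangle|\le15\sum_{j\le n}j^{3/2}\|\Pi_j\zeta\|,
\qquad\|w\|^2\le n,\ \zeta\in U .
\end{equation}

\emph{Failure of ISS.} Define $r$ by $r\int_0^1g=1+15\int_0^1g^{3/2}$. Suppose that
\eqref{sys} is ISS, and put $L=\rho(r)$. Fix integers $\tau\ge1$ and $n\ge(L+r)^2$, and
define $v_n$ like $v$, with $g_n$ in place of $g$. For a real $\phi\in C_c^\infty(-1,1)$ of
unit $L^2$ norm and $0<h\le1$ let
\[
\zeta(t,\xi)=h^{-1/2}\phi\big((\xi+t)/h\big)\,v_n(\xi),\qquad0\le t\le\tau .
\]
Then $\zeta\in C^1([0,\tau];X)\cap C([0,\tau];D(A^*))$ and $\|\zeta(t)\|=1$. Since
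$v_n'=g_nJ_0v_n$ and $Qv=0$,
\[
\dot\zeta+A^*\zeta=-g_nJ_0\zeta-Q\zeta,\qquad
\|Q\zeta(t)\|\le(\tau+1)\int_0^1(g-g_n).
\]
Let $x$ be the solution on $[0,\tau]$ with $x_0=0$ and $d=rJ_0\zeta$, and put $w=x+d$. Then
$\|x\|\le L$ and $\|w\|^2\le n$. Using $J_0x=J_0w+r\zeta$ and \eqref{approx}, we find
\begin{align*}
\frac{\mathrm d}{\mathrm dt}\Re\langle x,\zeta\rangle
&=r\langle g_n\zeta,\zeta\rangle+\Re\langle g_nJ_0w-\sigma(w),\zeta\rangle
-\Re\langle x,Q\zeta\rangle\\
&\ge\sum_{j\le n}\big(rj\|\Pi_j\zeta\|^2-15j^{3/2}\|\Pi_j\zeta\|\big)
-L(\tau+1)\int_0^1(g-g_n).
\end{align*}
By Lebesgue's differentiation theorem, $\|\Pi_j\zeta(t)\|\to\mathbf 1_{\{g=j\}}(-t)$ as
$h\to0$, for almost every $t$. Integration over $[0,\tau]$ and dominated convergence give
\[
L\ge\tau\Big(r\int_0^1g_n-15\int_0^1g_n^{3/2}\Big)-L\tau(\tau+1)\int_0^1(g-g_n).
\]
Letting $n\to\infty$ yields $L\ge\tau$ for every integer $\tau\ge1$, a contradiction.
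\end{proof}

\section{Conclusion}

The strict dissipativity assumed in \cite{JSV} can be replaced by exponential stability of
the contraction semigroup whenever the feedback is resistive, and so for the usual
saturations. By Theorem~\ref{thm:sigma}, no larger class of admissible functions allows this
with uniform estimates. If instead all admissible functions are to be allowed,
Theorem~\ref{thm:linear} gives the exact condition for complex systems with finite-rank
input operator. All our counterexamples use continuous disturbances, so they also apply to
the notion of ISS in Proposition~\ref{prop:JSV}.

Some cases are not settled here. We do not decide whether (c) implies (a) in
Theorem~\ref{thm:sigma} when $\sigma$ is not odd and $\dim U=\infty$. For $B$ of infinite
rank we have a necessary condition and a sufficient condition for assertion (e) of
Theorem~\ref{thm:linear}, but no characterization. Unbounded input operators, the other
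problem raised in \cite{JSV}, are not covered, since \eqref{growth} and \eqref{compare} rely
on the boundedness of $B$.

\end{document}
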